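# A Short Proof of the $n^{-1/3}$ Guarantee for Counterfactually Fair Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the post-processing estimator of Generali Lince, Gaucher, Vie and Loiseau for counterfactually fair regression. Their main theorem bounds its unfairness by $C(\log n/n)^{1/3}$ with high probability. We give a one-page proof for the same estimator, under the same assumptions, with the same constant and a smaller failure probability. The proof compares the estimator with an exactly fair predictor, obtained by replacing the empirical rank of a score by its true rank. It needs only Hoeffding's inequality at a single point, Markov's inequality and a telescoping integral. We also give short proofs of the accompanying risk bound and minimax lower bound.

## 1 Introduction

Counterfactual fairness (CF) [8] asks that an intervention on a sensitive attribute leave the law of a prediction unchanged. Generali Lince et al. [5] study it in a model with a latent variable $V$, such as the ability of a student. In that model, CF amounts to demographic parity (DP) at each value of $V$.

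Their method corrects a black-box predictor from $n$ unlabeled samples. It cuts the range of $V$ into intervals and ranks each score within its interval and group. It then passes the rank through a nondecreasing function shared by all groups. Their main theorem [5, Section 5.2] states that the resulting unfairness is $\tilde O(n^{-1/3})$.

Our proof rests on one observation: with true ranks, the method would be exactly fair, however poorly the shared function were estimated. The unfairness is therefore at most the *average* effect of the rank error on a new individual. To bound an average, it suffices to control the empirical c.d.f. at one point at a time.

**Contributions.**

- **An elementary proof of the unfairness bound.** We prove the main theorem of [5] without any formula for Wasserstein distances or barycenters, any uniform deviation inequality, or any union bound over cells (Theorem 1).
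- **No dependence on the smallest group.** The failure probability becomes $1/n$, and the bound holds for every $n\ge3$ at which the estimator is defined.
- **Risk and optimality.** The same one-point estimate gives the risk bound of [5] (Theorem 2). A pointwise testing argument gives their lower bound (Theorem 3).

## 2 Related work

**The earlier proof.** To our knowledge, the only earlier proof is that of [5, Appendix D]. It introduces an interval-level unfairness, separates bias from estimation error, and establishes four lemmas:

1. Post-processing preserves the Lipschitz property of the conditional c.d.f.s.
2. The conditional unfairness is Lipschitz in the latent variable.
3. The squared Wasserstein distance is controlled by the Kolmogorov distance.
4. The interval-level unfairness is small, by a pairwise comparison of the groups.

These lemmas use the quantile formulas for $\mathcal W_1$, $\mathcal W_2$ and barycenters. They also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality [10] and a simultaneous lower bound on all cell counts. Our proof needs none of these results, and it does not use the decomposition.

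**Ranks and demographic parity.** The barycentric predictor comes from Chzhen et al. [2] and Le Gouic et al. [9], and the unfairness functional from Chzhen and Schreuder [3]. Conditional DP is studied through optimal transport in [6]. That a common function of the true within-group rank is fair underlies [2, 9] and is explicit in Feng et al. [4]. Bounding a Wasserstein distance by the coupling that two predictors define is also a step in [9]. Proposition 4.1 of [2] combines uniform ranks with DKW to control marginal parity in Kolmogorov distance. The estimation rates in [2, 4] assume a density bounded below or a smooth quantile function, and neither is available here.

**Classical ingredients.** Our telescoping integral is the usual $L^1$ translation bound for monotone functions. Passing from a pointwise bound to an average by Fubini and Markov is the first-moment method. The proof of Theorem 2 follows the margin argument for plug-in classifiers [1]. For Theorem 3 we adapt the two-interval family of [5] and use Assouad's averaging [11]. Our contribution is to combine these devices so that the lemmas above are no longer needed.

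## 3 Preliminary

**Notation.** Let $[K]=\{1,\dots,K\}$. If $G$ is the c.d.f. of a law on $[-M,M]$, set $G^{-1}(u)=\inf\{t:G(t)\ge u\}$ for $u\in(0,1]$. For $G^{-1}(0)$, any convention with value in $[-M,G^{-1}(0+)]$ is allowed. For a predictor $f$, we write $\|f\|^2=\mathbb E f(\mathbf X,S)^2$, with $f$ held fixed.

### 3.1 Model

We keep the setting of [5]. An individual has features $\mathbf X$, an outcome $Y$ and a sensitive attribute $S\in[K]$, where $K\ge2$ and $w_s=\mathbb P(S=s)>0$. The latent variable is $V=\psi(\mathbf X,S)$ for a known map $\psi$. It is uniform on $[0,1]$ and independent of $S$.

A fixed black box gives the score $Z=f^{bb}(\mathbf X,S)$. Let $F_{v,s}$ be the c.d.f. of $Z$ given $(V,S)=(v,s)$.

**Property 1 (Continuity and bounded support).** Each $F_{v,s}$ is continuous, and its law is supported in $[-M,M]$.

**Property 2 (Lipschitz dependence on $v$).** For all $s,t,v,v'$, we have $|F_{v,s}(t)-F_{v',s}(t)|\le L_{cdf}|v-v'|$.

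### 3.2 Unfairness and risk

Let $\mu_{f|v,s}$ be the law of $f(\mathbf X,S)$ given $(V,S)=(v,s)$, and let $f^*(\mathbf X,S)=\mathbb E[Y\mid\mathbf X,S]$. The unfairness and the risk of $f$ are

$$
\mathcal U(f)=\int_0^1\min_\mu\sum_{s=1}^Kw_s\,\mathcal W_2^2(\mu_{f|v,s},\mu)\,dv,
\qquad
\mathcal R(f)=\|f-f^*\|^2. \tag{1}
$$

Here $\mu$ ranges over laws with finite second moment, and $\mathcal W_2^2(\mu,\mu')$ is the infimum of $\mathbb E(A-A')^2$ over couplings of $A\sim\mu$ and $A'\sim\mu'$.

The oracle post-processor is

$$
f_0^{bb}(\mathbf X,S)=\sum_{r=1}^Kw_r\,F_{V,r}^{-1}\big(F_{V,S}(Z)\big). \tag{2}
$$

We write $f_0^*$ for (2) when $f^{bb}=f^*$. It is the optimal CF predictor [5, Section 4], but we use only its formula.

## 4 Estimation of the fair regression function

### 4.1 Post-processing estimator

We recall the estimator of [5]. Take $n$ i.i.d. copies $(Z_i,V_i,S_i)$ of $(Z,V,S)$, and cut $[0,1]$ into intervals $\mathcal I_1,\dots,\mathcal I_L$ of length $1/L$. Split each cell $\{i:V_i\in\mathcal I_\ell,\ S_i=s\}$ into two folds whose sizes differ by at most one. The split may depend on the labels $(V_i,S_i)_{i\le n}$ and on independent randomness.

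Let $\widehat F_{\ell,s}$ and $\widehat G_{\ell,s}$ be the empirical c.d.f.s of the scores in the two folds. For $\psi(\mathbf x,s)\in\mathcal I_\ell$, the estimator is

$$
\widehat f_L(\mathbf x,s)=q_\ell\Big(\widehat F_{\ell,s}\big(f^{bb}(\mathbf x,s)\big)\Big),
\qquad
q_\ell=\sum_{r=1}^Kw_r\,\widehat G_{\ell,r}^{-1}. \tag{3}
$$

Each $q_\ell:[0,1]\to[-M,M]$ is nondecreasing. Cell sizes are taken to be positive and even in [5]. We allow all sizes, and give an empty fold the c.d.f. of any fixed law on $[-M,M]$.

### 4.2 Bound on the unfairness

Define

$$
B_L=8M^2\left(\frac{L_{cdf}}{L}+2\sqrt{\frac{KL\log(2Kn)}{n}}\right).
$$

The following theorem is proved in Appendix B.1.

**Theorem 1.** *Suppose that Properties 1 and 2 hold, and let $n\ge3$. For each $L\ge1$, we have $\mathcal U(\widehat f_L)\le B_L$ with probability at least $1-1/n$. In particular, whenever*

$$
L^*=\left\lfloor\left(\frac{8L_{cdf}^2\,n}{K\log(2Kn)}\right)^{1/3}\right\rfloor\ge1,
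$$

*we have, with probability at least $1-1/n$,*

$$
\mathcal U(\widehat f_{L^*})\le C\left(\frac{\log n}{n}\right)^{1/3},
\qquad
C=40M^2\big(L_{cdf}K\log(2K)\big)^{1/3}.
$$

The condition $L^*\ge1$ holds once $n$ exceeds a constant depending only on $K$ and $L_{cdf}$. Theorem 1 therefore contains the main theorem of [5], which has the same $L^*$ and $C$ and the larger failure probability $1/n+KL^*\exp(-n\min_sw_s/(8L^*))$.

*Sketch of proof.* Let $U=F_{V,S}(Z)$ and $\widehat U=\widehat F_{\ell,S}(Z)$ be the true and empirical ranks of a new individual. By Hoeffding's and Markov's inequalities, they are close for all but a fraction $n^{-1/2}$ of individuals. The prediction $q_\ell(U)$ is exactly fair. Moving a uniform rank by at most $\varepsilon$ changes this prediction by at most $4M\varepsilon$ on average, even if $q_\ell$ has jumps.

### 4.3 Bound on the risk

The estimator is also close to the oracle (2). The proof is in Appendix B.2.

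**Theorem 2.** *Under the assumptions of Theorem 1, for each $L\ge1$ we have $\|\widehat f_L-f_0^{bb}\|^2\le2B_L$ with probability at least $1-1/n$. In particular, if $L^*\ge1$, then with probability at least $1-1/n$, for all $\lambda>0$,*

$$
\mathcal R(\widehat f_{L^*})\le(1+\lambda)\,\mathcal R(f_0^{bb})+2C\left(1+\frac1\lambda\right)\left(\frac{\log n}{n}\right)^{1/3}.
$$

*Sketch of proof.* The distance between two numbers in $[-M,M]$ is proportional to the probability that a uniform threshold separates them. For a true and an empirical quantile, separation requires either an inaccurate c.d.f. value or a rank in a short interval.

The bound in [5, Section 5.3] has $5C/2$ in place of $2C$. The next result recovers the lower bound of that section with an explicit constant. It is proved in Appendix B.3.

**Theorem 3.** *Let $\mathcal P$ be the class of distributions with group weights $(w_s)$ for which $f^*$ satisfies Properties 1 and 2. Every estimator $\widehat f_n$ based on $n\ge1$ labeled samples satisfies*

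$$
\sup_{\mathbb P\in\mathcal P}\mathbb E\|\widehat f_n-f_0^*\|^2\ge\frac{w_1^2(1-w_1)M^2\min\{L_{cdf},1/4\}}{64}\;n^{-1/3}.
$$

*Sketch of proof.* We give the first group a quantile function that jumps near rank $1/2$. The sample cannot locate the jump to within order $n^{-1/3}$. Members of the other groups whose rank is that close to $1/2$ then receive a prediction with error of constant order.

## 5 Discussion

The proof of Theorem 1 uses only that $q_\ell$ is nondecreasing, bounded by $M$ and shared by the groups. It may depend on the sample in any way. The same bound thus holds when the weights in (3) are replaced by empirical frequencies, or when one fold serves for both ranks and quantiles.

As in [5], we take $\psi$ as known, and the choice of $L^*$ requires $L_{cdf}$. The guarantee is free of $\min_sw_s$ because (1) weights each group by its size, so it says little about a very rare group. We do not revisit the results of [5] on relaxed fairness.

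## A Useful background

**Hoeffding's inequality [7].** If $\bar\xi$ is the average of $m$ independent variables with values in $[0,1]$, then $\mathbb P(|\bar\xi-\mathbb E\bar\xi|>t)\le2e^{-2mt^2}$ for all $t>0$.

**Quantiles (for Theorem 2 only).** The definition of $G^{-1}$ gives, for all $u\in[0,1]$,

$$
G^{-1}(u)\le t\ \Rightarrow\ u\le G(t),
\qquad
G^{-1}(u)>t\ \Rightarrow\ u\ge G(t). \tag{4}
$$

**Testing (for Theorem 3 only) [11, Chapter 2].** By Pinsker's inequality, the two error probabilities of any test between $P$ and $Q$ sum to at least $1-\sqrt{\mathrm{KL}(P\|Q)/2}$. Also, $\mathrm{KL}(\mathrm{Bern}(p)\|\mathrm{Bern}(p'))\le(p-p')^2/(p'(1-p'))$.

## B Proof of theorems

Throughout, $(Z,V,S)$ is a new individual, independent of the sample, and $\ell$ is the index of the interval containing $V$. We write $\mathbb P_{\mathcal D}$ and $\mathbb E_{\mathcal D}$ for probability and expectation given the sample and its split. Put

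$$
U=F_{V,S}(Z),\qquad\widehat U=\widehat F_{\ell,S}(Z).
$$

Since each $F_{v,s}$ is continuous, $U$ is uniform on $[0,1]$ given $(V,S)$ and the sample.

### B.1 Proof of Theorem 1

Set

$$
\tau=\log(2Kn),\qquad
t_s=\sqrt{\frac{3L\tau}{nw_s}},\qquad
\varepsilon_s=\frac{L_{cdf}}{L}+t_s,\qquad
\bar\varepsilon=\sum_sw_s\varepsilon_s.
$$

**Most ranks are accurate.** We claim that for every fixed $j\in[L]$, $v\in\mathcal I_j$, $s\in[K]$ and $z\in\mathbb R$,

$$
\mathbb P\big(|\widehat F_{j,s}(z)-F_{v,s}(z)|>\varepsilon_s\big)\le n^{-3/2}. \tag{5}
$$

We may assume $t_s\le1$, since otherwise the event is empty. The cell $(j,s)$ has size $N\sim\mathrm{Bin}(n,w_s/L)$. Given the labels and the split, $\widehat F_{j,s}(z)$ is an average of at least $(N-1)/2$ independent indicators. Their means $F_{V_i,s}(z)$ are within $L_{cdf}/L$ of $F_{v,s}(z)$, by Property 2.

By Hoeffding's inequality, the event in (5) has conditional probability at most $2e^{-(N-1)t_s^2}$. This bound exceeds one when the fold is empty, so it holds then too. We average over $N$ and use $1-e^{-x}\ge x/2$ on $[0,1]$:

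$$
2\,\mathbb E e^{-(N-1)t_s^2}
\le2e\Big(1-\frac{w_s}{L}\big(1-e^{-t_s^2}\big)\Big)^n
\le2e\exp\Big(-\frac{nw_st_s^2}{2L}\Big)
=\frac{2e}{(2Kn)^{3/2}}.
$$

As $(2K)^{3/2}\ge8>2e$, this proves (5).

Now let $\beta=\mathbb P_{\mathcal D}(|\widehat U-U|>\varepsilon_S)$. Integrating (5) over the new individual gives $\mathbb E\beta\le n^{-3/2}$. By Markov's inequality, $\beta\le n^{-1/2}$ with probability at least $1-1/n$.

**Accurate ranks give fairness.** Fix the sample. The law of $q_\ell(U)$ given $(V,S)=(v,s)$ does not depend on $s$. Take it as $\mu$ in (1), and take $(q_\ell(\widehat U),q_\ell(U))$ as the coupling. This gives

$$
\mathcal U(\widehat f_L)\le\mathbb E_{\mathcal D}\big(q_\ell(\widehat U)-q_\ell(U)\big)^2.
$$

Extend $q_\ell$ to $\mathbb R$ by its values at $0$ and $1$. It is nondecreasing and bounded by $M$, so

$$
\big(q_\ell(\widehat U)-q_\ell(U)\big)^2
\le2M\big[q_\ell(U+\varepsilon_S)-q_\ell(U-\varepsilon_S)\big]+4M^2\,\mathbf 1\{|\widehat U-U|>\varepsilon_S\}.
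$$

The mean of the bracket given $(V,S)$ telescopes: for every $\varepsilon\ge0$,

$$
\int_0^1\big[q_\ell(u+\varepsilon)-q_\ell(u-\varepsilon)\big]\,du
=\int_{1-\varepsilon}^{1+\varepsilon}q_\ell-\int_{-\varepsilon}^{\varepsilon}q_\ell
\le4M\varepsilon.
$$

Hence $\mathcal U(\widehat f_L)\le8M^2\bar\varepsilon+4M^2\beta$.

**Constants.** We have $\sum_s\sqrt{w_s}\le\sqrt K$ and $KL\tau\ge2\log12>4$. Therefore

$$
8M^2\bar\varepsilon+4M^2n^{-1/2}
\le8M^2\left(\frac{L_{cdf}}{L}+\Big(\sqrt3+\frac14\Big)\sqrt{\frac{KL\tau}{n}}\right)\le B_L, \tag{6}
$$

which proves the first assertion.

Let $\rho=(L_{cdf}K\tau/n)^{1/3}$, so that $L^*=\lfloor2L_{cdf}/\rho\rfloor$. If $L^*\ge1$, then $L_{cdf}/\rho\le L^*\le2L_{cdf}/\rho$. Also $\tau\le2\log(2K)\log n$, because both logarithms exceed one. Since $8(1+2\sqrt2)\,2^{1/3}<40$, we obtain

$$
B_{L^*}\le8(1+2\sqrt2)M^2\rho\le C\left(\frac{\log n}{n}\right)^{1/3}. \tag{7}
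$$

This proves the second assertion. ∎

### B.2 Proof of Theorem 2

Draw a group $S'$ with law $(w_s)$ and a threshold $T$ uniform on $[-M,M]$, independently of each other and of everything else. Put

$$
A=F_{V,S'}^{-1}(U),\qquad
\widehat A=\widehat G_{\ell,S'}^{-1}(\widehat U),\qquad
H=F_{V,S'}(T),\qquad
\widehat H=\widehat G_{\ell,S'}(T).
$$

Averaging $A$ and $\widehat A$ over $S'$ gives (2) and (3). By Jensen's inequality and $|\widehat A-A|\le2M$,

$$
\|\widehat f_L-f_0^{bb}\|^2
\le2M\,\mathbb E_{\mathcal D}|\widehat A-A|
=4M^2\,\mathbb P_{\mathcal D}\big(\min(A,\widehat A)\le T<\max(A,\widehat A)\big).
$$

On the last event, (4) gives $(U-H)(\widehat U-\widehat H)\le0$, and so $|U-H|\le|\widehat U-U|+|\widehat H-H|$. One of the following events must then occur.

- **The rank is near the threshold:** $|U-H|\le\varepsilon_S+\varepsilon_{S'}$. This has $\mathbb P_{\mathcal D}$-probability at most $4\bar\varepsilon$, because $U$ is uniform and independent of $(V,S,S',T)$.
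- **A c.d.f. value is inaccurate:** $|\widehat U-U|>\varepsilon_S$ or $|\widehat H-H|>\varepsilon_{S'}$. Call its $\mathbb P_{\mathcal D}$-probability $\beta'$. Since (5) holds for either fold, $\mathbb E\beta'\le2n^{-3/2}$.

By Markov's inequality, $\beta'\le2n^{-1/2}$ with probability at least $1-1/n$. In that case, (6) gives

$$
\|\widehat f_L-f_0^{bb}\|^2\le16M^2\bar\varepsilon+8M^2n^{-1/2}\le2B_L.
$$

The risk bound follows from (7) and the inequality $(x+y)^2\le(1+\lambda)x^2+(1+1/\lambda)y^2$, applied to $x=f_0^{bb}-f^*$ and $y=\widehat f_{L^*}-f_0^{bb}$. ∎

### B.3 Proof of Theorem 3

**The family.** Let $a=\min\{L_{cdf},1/4\}$, $J=\lceil n^{1/3}\rceil$ and $h(v)=a\operatorname{dist}(v,J^{-1}\mathbb Z)$, so that $h\le a/(2J)$. For $\eta\in\{-1,1\}^J$, set $\theta_\eta(v)=1/2+\eta_jh(v)$ on the $j$th interval of length $1/J$. This function is $a$-Lipschitz and takes values in $[1/4,3/4]$.

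Under $\mathbb P_\eta$, let $\mathbf X=(V,Z)$ and $Y=Z$, so that $f^*(\mathbf X,S)=Z$. Given $V=v$ and $S=1$, draw $Z$ uniformly from $[-M,-M/2]$ with probability $\theta_\eta(v)$, and uniformly from $[M/2,M]$ otherwise. In the other groups, draw $Z$ uniformly from $[-M,M]$. Then $\mathbb P_\eta\in\mathcal P$.

**Each sign is hard to test.** If $\eta$ and $\eta'$ differ in one coordinate, then

$$
\mathrm{KL}\big(\mathbb P_\eta^{\otimes n}\,\|\,\mathbb P_{\eta'}^{\otimes n}\big)
\le\frac nJ\cdot\frac{(a/J)^2}{3/16}\le\frac13.
$$

So when $\eta$ is uniform on $\{-1,1\}^J$, any guess of $\eta_j$ from the sample is wrong with probability at least $1/4$.

**Prediction requires the sign.** Write $u=(z+M)/(2M)$, and consider the points $(v,z,s)$ with $s\ne1$ and $|u-1/2|<h(v)$. The restriction of the law of $(V,Z,S)$ to this set does not depend on $\eta$, and its mass is $(1-w_1)a/(2J)$. At such a point, (2) reads

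$$
f_0^*=(1-w_1)z+w_1F_{v,1}^{-1}(u).
$$

Let $v$ lie in the $j$th interval. Then $F_{v,1}^{-1}(u)\le-M/2$ if $\eta_j=1$, and $F_{v,1}^{-1}(u)\ge M/2$ if $\eta_j=-1$. Guess $\eta_j=1$ exactly when $\widehat f_n\le(1-w_1)z$ at this point. A wrong guess forces $|\widehat f_n-f_0^*|\ge w_1M/2$ there. Averaging over $\eta$ and integrating over the set, we get

$$
\max_\eta\mathbb E_\eta\|\widehat f_n-f_0^*\|^2
\ge\frac14\cdot\frac{w_1^2M^2}{4}\cdot\frac{(1-w_1)a}{2J}.
$$

The theorem follows from $J\le2n^{1/3}$. ∎
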